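\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{ass}{Assumption}
\theoremstyle{definition}
\newtheorem{exm}{Example}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\tree}{\mathfrak{t}}
\newcommand{\bTJ}{\hat\beta_{TJ}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\begin{document}
\title{\textbf{Efficient Estimation of Nonlinear Panel Data Models with Common Correlated Effects When $N$ and $T$ Need Not Be Comparable}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies the slope coefficients of nonlinear panel data models in which the outcome and the regressors load on the same latent factors. Chen and Zhang (2023) showed that the common correlated effects (CCE) estimator is asymptotically normal, with a bias, when $N$ and $T$ grow proportionally and the average loadings of the regressors have full rank. We combine a joint quasi-likelihood with a jackknife based on random thinning of the panel. The resulting estimator is $\sqrt{NT}$-consistent, asymptotically normal and free of asymptotic bias without either condition. Under stronger smoothness and moment assumptions, either dimension may be any power of the other. In logit and probit models it is enough that the smaller dimension exceeds every power of the logarithm of the larger one. The data may be serially dependent and nonstationary. For serially independent data with time-invariant idiosyncratic variances we also derive the efficiency bound of the model. The new estimator attains it, while the CCE and fixed-effects estimators in general do not.
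\end{abstract}

\section{Introduction}
In a nonlinear panel with $N$ individuals and $T$ periods, the noise in the estimated fixed effects biases the estimated slopes. With individual and time effects the bias is of order $1/N+1/T$, against a standard error of order $(NT)^{-1/2}$. The usual remedy, developed by Hahn and Newey (2004), Dhaene and Jochmans (2015) and Fern\'andez-Val and Weidner (2016), is to let $N$ and $T$ grow proportionally and remove the leading bias. When one dimension is much larger than the other, many further bias terms matter.

Two approaches are available when the effects are interactive. The fixed-effects estimator of Chen, Fern\'andez-Val and Weidner (2021) learns the factors from the outcomes. Zeleneev and Zhang (2025) and Yao (2025) made it computationally tractable, and Xu, Miao, Dhaene and Beyhum (2026) justified its bootstrap for proportional $N$ and $T$. The CCE approach of Pesaran (2006) learns the factors from cross-sectional averages of the regressors. Boneva and Linton (2017) extended it to binary choice with heterogeneous slopes, and Chen and Zhang (2023) to general nonlinear models with a common slope $\beta_0$. Theorem 1 of the latter paper is our starting point. It states that
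\begin{equation}\label{CZ}
\sqrt{NT}(\hat\beta_{CCE}-\beta_0)\overset{d}{\to}\mathcal N\big(\kappa\Delta^{-1}b+\kappa^{-1}\Delta^{-1}d,\ \Delta^{-1}\Omega\Delta^{-1}\big)
\end{equation}
for certain bias vectors $b$ and $d$. It requires that $N/T\to\kappa^2\in(0,\infty)$, and that the average $\bar\Gamma$ of the regressors' loading matrices has a limit of full column rank.

This paper improves on \eqref{CZ} in three ways, using a new estimator for the same model (see Table 1). First, the limit is centered at zero and $N$ and $T$ need not be comparable. For logit and probit models the requirement is only $\log(NT)=\min\{N,T\}^{o(1)}$. We keep the mixing condition of Chen and Zhang (2023), and we need no homogeneity across individuals or periods. Second, the rank condition on $\bar\Gamma$ is removed. Each factor need only be pervasive in the outcome or in the regressors, so the loadings may average to zero and the factors may outnumber the regressors. Third, under serial independence and time-invariant idiosyncratic variances, we derive the efficiency bound and attain it. The bound is never larger than the variance in \eqref{CZ}, and it can be smaller by an arbitrarily large factor.

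\begin{table}[ht]
\centering\small
\caption{Inference on a common slope ($\lambda_i$, $\Gamma_i$: loadings of the outcome and the regressors)}
\begin{tabular}{lccc}
\toprule
 & Dimensions & Matrix assumed nonsingular & Attains the bound\\
\midrule
Fixed effects & $N\asymp T$ & $N^{-1}\sum_i\lambda_i\lambda_i'$ & not in general\\
CCE & $N\asymp T$ & $\bar\Gamma'\bar\Gamma$ & not in general\\
This paper & $\log(NT)=\min\{N,T\}^{o(1)}$ & $N^{-1}\sum_i(\lambda_i\lambda_i'+\Gamma_i'\Gamma_i)$ & yes\\
\bottomrule
\end{tabular}
\end{table}

These gains have a price. We assume more derivatives and moments than Chen and Zhang (2023). Our criterion, like that of the fixed-effects estimator, is not concave. Under serial dependence we do not rank our variance against theirs.

The construction draws on several earlier ideas. Bai and Li (2014) estimated the outcome and regressor equations jointly in the linear model. Iwakura (2014), Iwakura and Okui (2014) and Bai (2023) used convolution theorems to obtain efficiency bounds for one-way nonlinear panels and for linear factor models. Hughes (2026) removed the leading bias of additive two-way models by deleting cells instead of whole rows or columns. Extrapolation from several noise levels goes back to Schucany, Gray and Owen (1971) and Cook and Stefanski (1994); see also Jiao and Han (2020) and Koltchinskii (2025).

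The closest work on higher-order bias in panels is the following. Bonhomme, Jochmans and Weidner (2024) and Bonhomme, Jochmans, Newey and Weidner (2026) construct moments that are orthogonal to any fixed order, using respectively a conditional likelihood and independent copies of the data. The second paper indexes its terms by rooted trees, as we do. Higgins (2026) builds higher-order jackknives from an assumed bias expansion with $N$ and $T$ proportional. Here the expansion is proved, to an order that may diverge, for interactive effects and dependent data.

Section 2 defines the model and the estimator. Section 3 gives the limit distribution, the efficiency bound and a variance estimator. Section 4 concludes, and the appendix contains the proofs.

\section{The Model and the Estimator}
\subsection{The Model}
We observe $y_{it}\in\mathbb R$ and $x_{it}\in\mathbb R^k$ for $i\le N$ and $t\le T$. The model is
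\begin{equation}\label{model}
y_{it}\mid x_{it}\sim L(\,\cdot\,,\beta_0'x_{it}+\lambda_{0i}'f_{0t}),\qquad x_{it}=\Gamma_{0i}f_{0t}+e_{it},\qquad \E e_{it}=0,
\end{equation}
where $L$ is known and $f_{0t}\in\mathbb R^r$. The factors and loadings are treated as constants and may change with $(N,T)$. Write
\[
l_{it}(\beta,c)=\log L(y_{it},\beta'x_{it}+c),\qquad c_{0,it}=\lambda_{0i}'f_{0t},\qquad A_i=(\lambda_i,\Gamma_i')',\qquad \Sigma_{it}=\E e_{it}e_{it}'.
\]
Let $l^{(j)}_{it}$ be the $j$th derivative in $c$, evaluated at $(\beta_0,c_{0,it})$ unless arguments are shown. Outside Section 3.2, $\log L$ may be any criterion that satisfies our assumptions.

\begin{exm}[Binary choice]
$P(y_{it}=1\mid x_{it})$ is the logistic or the standard normal distribution function at $\beta_0'x_{it}+c_{0,it}$.
\end{exm}
\begin{exm}[Poisson]
Given $x_{it}$, $y_{it}$ is Poisson with mean $\exp(\beta_0'x_{it}+c_{0,it})$.
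\end{exm}

Throughout, $\|\cdot\|$ is the Euclidean or Frobenius norm, $C$ is a generic constant, and $\eta>0$ is a fixed small constant. The shape of the panel is measured by
\[
n=\min\{N,T\},\qquad \tau=\log(NT)/\log n\ \ge 2,
\]
so that $NT=n^\tau$. Limits are taken as $n\to\infty$.

\subsection{The Estimator}
Let $a_i=(A_i,W_i)$, where $W_i$ is a symmetric $k\times k$ matrix, and let $\theta=(\beta,\{a_i\},\{f_t\})$. Observation $(i,t)$ contributes the quasi-likelihood
\[
\phi_{it}(\beta,a_i,f_t)=l_{it}(\beta,\lambda_i'f_t)-\tfrac12(x_{it}-\Gamma_if_t)'W_i(x_{it}-\Gamma_if_t)+\tfrac12\log\det W_i .
\]
For a constant $K$, the parameter space $\Theta$ is given by $\beta\in\mathcal B$, $\|A_i\|\le K$, $\|f_t\|\le K$ and $K^{-1}I_k\le W_i\le KI_k$. The estimator depends on integers $B,g,J,R$ and has three steps.

\emph{Step 1 (blocks).} Going through the periods in order, alternately keep a stretch of $B$ periods and skip $g$ periods. Drop an incomplete last stretch, and let $\mathcal T$ be the set of kept periods. A \emph{block} consists of one individual in one kept stretch.

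\emph{Step 2 (thinning).} Given $s\ge1$, give each block the weight $s$ with probability $1/s$ and the weight $0$ otherwise, independently across blocks and of the data. Let $\omega_{it}$ be the weight of the block containing $(i,t)$. Let $\hat\beta_\omega$ be the slope in a measurable maximizer over $\Theta$ of
\begin{equation}\label{crit}
Q(\theta)-\Big\|\frac1{|\mathcal T|}\sum_{t\in\mathcal T}f_tf_t'-I_r\Big\|^2,\qquad
Q(\theta)=\frac1{N|\mathcal T|}\sum_{i=1}^N\sum_{t\in\mathcal T}\omega_{it}\phi_{it}(\beta,a_i,f_t).
\end{equation}
The penalty only normalizes the factors.

\emph{Step 3 (extrapolation).} For $j=1,\dots,J$, repeat Step 2 independently $R$ times with $s=j^2$. Call the results $\hat\beta_{j1},\dots,\hat\beta_{jR}$ and their mean $\bar\beta_j$. The \emph{thinning jackknife} estimator is
\[
\bTJ=\sum_{j=1}^J\gamma_j\bar\beta_j,\qquad
\gamma_j=\prod_{m\le J,\,m\ne j}\frac{m^2}{m^2-j^2}=\frac{2(-1)^{j-1}(J!)^2}{(J-j)!\,(J+j)!}.
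\]
The $\gamma_j$ are the Lagrange weights for extrapolating to $s=0$. Hence
\begin{equation}\label{gam}
\sum_j\gamma_j=1,\qquad \sum_j\gamma_jj^{2d}=0\quad(1\le d<J),\qquad |\gamma_j|\le2 .
\end{equation}
For $J=2$ the estimator is $\frac43\bar\beta_1-\frac13\bar\beta_2$.

Thinning multiplies the variance of each block's score by $s$, but leaves the expected criterion unchanged. All the estimates therefore refer to the same population problem. This is why the homogeneity conditions of the split-panel jackknife are not needed.

\section{Asymptotic Results}
Section 3.1 contains the main theorem. Section 3.2 deals with efficiency, and Section 3.3 with standard errors.

\subsection{Asymptotic Distribution of the Estimator}
\begin{ass}
(i) $T^{-1}\sum_tf_{0t}f_{0t}'=I_r$, $\|f_{0t}\|\le K/2$ and $\|A_{0i}\|\le K/2$.\\
(ii) $N^{-1}\sum_iA_{0i}'A_{0i}\ge\eta I_r$.
\end{ass}

\begin{ass}
(i) The sequences $\{(y_{it},x_{it})\}_t$ are independent across $i$. They are $\alpha$-mixing with coefficients at most $\alpha(j)=C\rho^j$, where $\rho<1$.\\
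(ii) The eigenvalues of every $\Sigma_{it}$ lie in $[2/K,K/2]$.\\
(iii) $\mathcal B$ is compact and convex, with $\beta_0$ in its interior. For all $i,t$, all $\beta\in\mathcal B$ and all $|c|\le K^2$,
\[
\E l_{it}(\beta_0,c_{0,it})-\E l_{it}(\beta,c)\ge\eta\big(\|\beta-\beta_0\|^2+|c-c_{0,it}|^2\big).
\]
\end{ass}

\begin{ass}
$\log L(y,z)$ is infinitely differentiable in $z$. With suprema taken over $\beta\in\mathcal B$ and $|c|\le K^2$, one of the following holds.\\
(a) $\tau$ is bounded. For each $j\ge0$, every moment of $\|x_{it}\|+\sup|l^{(j)}_{it}(\beta,c)|$ is uniformly bounded.\\
(b) $\log(NT)=n^{o(1)}$. There are functions $M_{it}\ge1+\|x_{it}\|$ of $(y_{it},x_{it})$ with $\E\exp(M_{it}^\eta)\le C$ and $\sup|l_{it}^{(j)}(\beta,c)|\le j!\,M_{it}^{j+1}$ for all $j\ge0$.
\end{ass}

\begin{ass}
(i) $(1/2+\eta)\tau\le J\le C\tau$ and $R/J^3\to\infty$.\\
(ii) $g/\log(NT)\to\infty$, $B/g\to\infty$ and $B=n^{o(1)}$. If the data are independent over $t$, one may instead take $B=1$ and $g=0$.
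\end{ass}

The equality in Assumption 1(i) is a normalization. Since $N^{-1}\sum_i\Gamma_{0i}'\Gamma_{0i}\ge\bar\Gamma'\bar\Gamma$, Assumption 1(ii) follows from the CCE rank condition. It also follows from the strong-factor condition used for the fixed-effects estimator. No eigenvalues need to be distinct. Assumption 4 can always be met, for instance by $J=\lceil\tau\rceil$, $R=\lceil J^3\log n\rceil$, $g=\lceil\log^2(NT)\rceil$ and $B=\lceil\log^3(NT)\rceil$.

In Examples 1 and 2, $\log L$ is concave in the index, with curvature bounded away from zero on bounded sets. Assumption 2(iii) then follows from 2(ii) and the moment bounds, by restricting the expectation to a large ball of values of $x_{it}$. In Example 1, $\log L$ is analytic with at most quadratic growth on the strip $|\mathrm{Im}\,z|\le1/2$.\footnote{For the probit, $\Phi(z)=\Phi'(z)\int_0^\infty e^{zu-u^2/2}du$. In the left half of the strip the integral differs from its value at $\mathrm{Re}\,z$ by at most 40 percent. In the right half, $|\Phi(z)-\Phi(\mathrm{Re}\,z)|\le1/4$.} By Cauchy's estimates, the envelope in Assumption 3(b) exists whenever $\E\exp(\|x_{it}\|^\epsilon)\le C$ for some $\epsilon>0$. Example 2 meets the moment conditions of (a) with sub-Gaussian regressors, and those of (b) with bounded regressors.

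To define the influence function, let $W_{0i}=(T^{-1}\sum_t\Sigma_{it})^{-1}$. For perturbations $\dot\lambda_i,\dot\Gamma_i,\dot f_t$ of the effects, put
\[
\dot c_{it}=\dot\lambda_i'f_{0t}+\lambda_{0i}'\dot f_t,\qquad \dot\mu_{it}=\dot\Gamma_if_{0t}+\Gamma_{0i}\dot f_t .
\]
Define the symmetric matrix $\I_{NT}$ by the least squares problem
\begin{equation}\label{info}
\dot\beta'\I_{NT}\dot\beta=\min_{\{\dot\lambda_i,\dot\Gamma_i,\dot f_t\}}\frac1{NT}\sum_{i,t}\Big\{\E\big[-l_{it}^{(2)}(\dot\beta'x_{it}+\dot c_{it})^2\big]+\dot\mu_{it}'W_{0i}\dot\mu_{it}\Big\}.
\end{equation}
The minimizing arrays are unique and linear in $\dot\beta$, say $\dot c_{it}=\zeta_{it}'\dot\beta$ and $\dot\mu_{it}=\Xi_{it}\dot\beta$. Set
\[
\psi_{it}=\I_{NT}^{-1}\big\{l_{it}^{(1)}(x_{it}+\zeta_{it})+\Xi_{it}'W_{0i}e_{it}\big\},\qquad
V_{NT}=\frac1{NT}\sum_i\Var\Big(\sum_t\psi_{it}\Big).
\]

\begin{thm}
Under Assumptions 1 to 4, $\|\E\bTJ-\beta_0\|\le n^{-J(1-o(1))}$ and
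\begin{equation}\label{bahadur}
NT\cdot\E\Big\|\bTJ-\beta_0-\frac1{NT}\sum_{i,t}\psi_{it}\Big\|^2\to0 .
\end{equation}
Moreover, $V_{NT}$ is bounded. If its smallest eigenvalue is bounded away from zero, then
\[
V_{NT}^{-1/2}\sqrt{NT}\,(\bTJ-\beta_0)\overset d\to\mathcal N(0,I_k).
\]
\end{thm}

The proof rests on the representation
\[
\hat\beta_\omega-\beta_0=\frac1{N|\mathcal T|}\sum_i\sum_{t\in\mathcal T}\omega_{it}\psi_{it}+\sum_{d=1}^{20J}b_ds^d+o_P\big((NT)^{-1/2}\big),\qquad \|b_d\|\le(NT)^{o(1)}n^{-d},
\]
in which $\psi_{it}$ is computed from the kept periods and the $b_d$ are nonrandom and free of $s$. The polynomial has no constant term. One extrapolation therefore removes the biases caused by the loadings, the factors, the weights $W_i$ and all their interactions. The $b_d$ never have to be calculated.

\begin{rem}
The choice $J=2$ covers $\max\{N,T\}\le n^{3-\epsilon}$, which includes the regime of \eqref{CZ}. In general, a fixed $J$ covers $\max\{N,T\}\le n^{2J-1-\epsilon}$.
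\end{rem}

\begin{rem}
We treat $r$ as known. Given a fixed upper bound, it is consistently estimated by the $j$ that maximizes $Q_j-jn^{-1/4}$, where $Q_j$ is the maximum of $Q$ with $j$ factors and $s=1$. Indeed, Lemma 1 and inequality \eqref{drop} below hold for any fixed number of fitted factors. They give $Q_j-Q_r=o_P(n^{-1/4})$ for $j>r$. For $j<r$, Assumption 1 and the Eckart--Young theorem keep the right side of \eqref{drop}, averaged over $i$, away from zero.
\end{rem}

\subsection{The Efficiency Bound}
\begin{ass}
(i) The data are independent over $t$, and $\Sigma_{it}$ does not depend on $t$.\\
(ii) Each $L(\cdot,z)$ is a positive density, \eqref{model} is correctly specified, and the Bartlett identities $\E[l_{it}^{(1)}\mid x_{it}]=0$ and $\E[(l_{it}^{(1)})^2+l_{it}^{(2)}\mid x_{it}]=0$ hold.\\
(iii) $\I_{NT}\to\I$.
\end{ass}

We first recall the variance in \eqref{CZ}. Let $\check x_{it}=x_{it}-P_if_{0t}$, where $P_i$ is chosen so that $\sum_t\E[l_{it}^{(2)}\check x_{it}]f_{0t}'=0$. Let
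\[
C_t=\frac1N\sum_i\E[l_{it}^{(2)}\check x_{it}]\lambda_{0i}',\qquad w_{it}=l_{it}^{(1)}\check x_{it}+C_t\Upsilon e_{it},
\]
where $\Upsilon$ is a bounded $r\times k$ matrix with $\Upsilon\bar\Gamma\to I_r$. The CCE estimator corresponds to one such $\Upsilon$. Under Assumption 5, $\Delta$ and $\Omega$ are the limits of the averages of $\E[l_{it}^{(2)}\check x_{it}\check x_{it}']$ and $\E w_{it}w_{it}'$.

\begin{thm}
Let Assumptions 1 to 5 hold.\\
(i) There are distributions $\Pb_h$, $h\in\mathbb R^k$, that satisfy \eqref{model} with independent observations and slope $\beta_h=\beta_0+h/\sqrt{NT}$, where $\Pb_0$ is the true distribution, with the following property. For every estimator $\tilde\beta$ and every $u\in\mathbb R^k$,
\[
\sup_{\mathcal H\text{ finite}}\ \liminf_{n\to\infty}\ \max_{h\in\mathcal H}\ NT\cdot\E_h\big[u'(\tilde\beta-\beta_h)\big]^2\ge u'\I^{-1}u .
\]
If $\sqrt{NT}(\tilde\beta-\beta_h)$ has the same limit law under all $\Pb_h$, that law is the convolution of $\mathcal N(0,\I^{-1})$ with another distribution.\\
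(ii) $\sqrt{NT}(\bTJ-\beta_h)\overset d\to\mathcal N(0,\I^{-1})$ under every $\Pb_h$.\\
(iii) Whenever $\Upsilon$, $\Delta$ and $\Omega$ exist,
\[
\Delta^{-1}\Omega\Delta^{-1}-\I^{-1}=\lim\frac1{NT}\sum_{i,t}\Var(\Delta^{-1}w_{it}+\psi_{it})\ge0 .
\]
\end{thm}

The population information matrix $\I_{FE}$ of the fixed-effects estimator is obtained by deleting the last term in \eqref{info}. Hence $\I^{-1}\le\I_{FE}^{-1}$ as well. The bound refers to model \eqref{model}, which restricts only the mean of $e_{it}$. Knowledge of a non-Gaussian error density could lower it.

\begin{rem}
Both inequalities can be strict. In Example 2, take $k=r=1$, $\beta_0=1$, $f_{0t}=(-1)^t$, $e_{it}\sim\mathcal N(0,1)$ and $N=T$ even, and write $\varkappa=\exp(1/2)$. If $\Gamma_{0i}=1$ and $\lambda_{0i}=-1$, then \eqref{info} reduces to $\min_u\{\varkappa+\varkappa(1-u)^2+u^2\}$, while $\Delta=-2\varkappa$ and $\Omega=2\varkappa+\varkappa^2$. Thus
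\[
\I^{-1}=\frac{\varkappa+1}{\varkappa(\varkappa+2)}\approx0.44,\qquad
\frac{\Omega}{\Delta^2}=\frac1{2\varkappa}+\frac14\approx0.55,\qquad
\I_{FE}^{-1}=\frac1\varkappa\approx0.61 .
\]
If instead $\lambda_{0i}=1$ and $\Gamma_{0i}=\bar\Gamma+(-1)^i$, then $C_t=-\varkappa N^{-1}\sum_i1/\cosh(1+\Gamma_{0i})$ and $\Omega\ge C_t^2/\bar\Gamma^2$. The CCE variance diverges as $\bar\Gamma\to0$, whereas $\I^{-1}\le1/\varkappa$.
\end{rem}

\subsection{Estimating the Variance}
The replications with $s=4$ also provide standard errors. Define
\[
\hat V=\frac{NT}{3(R-1)}\sum_{\nu=1}^R(\hat\beta_{2\nu}-\bar\beta_2)(\hat\beta_{2\nu}-\bar\beta_2)'.
\]
\begin{thm}
Under Assumptions 1 to 4, $\hat V-V_{NT}\overset p\to0$.
\end{thm}
Wald tests and confidence intervals based on $(\bTJ,\hat V)$ are therefore valid under the conditions of Theorem 1, including under serial dependence.

\section{Conclusion}
In the nonlinear CCE model, centered $\sqrt{NT}$ inference requires neither comparable dimensions nor a rank condition on the average loadings. Using the outcomes and the regressors together to learn the factors attains the efficiency bound under Assumption 5. We leave open the bound under serial dependence, the slowest admissible growth of $\min\{N,T\}$, and the finite-sample performance of the estimator.

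\appendix
\numberwithin{equation}{section}
\section{Proofs of the Main Results}
\subsection{Proof of Theorem 1}

\paragraph{Conventions.}
Until the last step of the proof, we discard the skipped periods, write $T$ for $|\mathcal T|$, and compute $W_{0i}$ and $\psi_{it}$ from the kept periods. These form a fraction $1-o(1)$ of the sample. After renormalizing the factors by a matrix $I_r+o(1)$, Assumptions 1 and 4 hold with $2K/3$ in place of $K/2$ and a smaller $\eta$. The point $\theta_0=(\beta_0,\{a_{0i}\},\{f_{0t}\})$, with $a_{0i}=(A_{0i},W_{0i})$, is thus uniformly interior to $\Theta$.

Let $q=20J$. Unless stated otherwise $1\le s\le J^2$, and all bounds are uniform in $s$. The numbers $q,s,B$ and $\log(NT)$ are $n^{o(1)}$. We often use that $(n^{o(1)})^q=(NT)^{o(1)}$.

An event holds \emph{with overwhelming probability} (w.o.p.) if it fails with probability $O((NT)^{-D})$ for every $D$. We write $X\prec Y$ if, for each $\epsilon>0$, $|X|\le n^\epsilon Y$ w.o.p., simultaneously for all values of any free arguments.

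Let $\Pb^\dagger$ be the law under which the blocks, with their weights, keep their distributions but are independent. Lemmas 1 to 5 hold under both the true law $\Pb$ and $\Pb^\dagger$, with the same proofs.

We use two standard facts about mixing. The coefficients of independent sequences, taken jointly, are at most the sum of their coefficients (Bradley, 2005, Theorem 5.2). Variables whose $\sigma$-fields have coefficient $\alpha$ satisfy Davydov's inequality $|\mathrm{Cov}(X,Y)|\le8\alpha^{1/2}\|X\|_{L_4}\|Y\|_{L_4}$ (see Rio, 2017, Chapter 1).

\paragraph{Envelopes.}
Under Assumption 3(a), $q$ is bounded and we put $M_{it}=1+\|x_{it}\|+\max_{j\le q+2}\sup|l_{it}^{(j)}|$. Along a line with unit direction, the index has the form $z_0+uz_1+u^2z_2$ with $|z_1|,|z_2|\le CM_{it}$. The other terms of $\phi_{it}$ are a polynomial of degree five and $\frac12\log\det W_i$. Composing Taylor series and replacing $M_{it}$ by $CM_{it}^2$, we obtain in both cases
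\begin{equation}\label{env}
\|\nabla^j\phi_{it}\|\le j!\,M_{it}^{j+1}\quad\text{on the parameter space, for }0\le j\le q+2 .
\end{equation}
Each fixed moment of $M_{it}$ is bounded. For every sequence $p=O(\tau)$ we have $\max_{i,t}\|M_{it}\|_{L_p}=n^{o(1)}$, because in case (b) this norm is at most $Cp^{2/\eta}$. Let $\bar M=\max_{i,t}M_{it}$. Using the moment of order $\max\{p,D\tau\}$ gives $\|\bar M\|_{L_p}\le n^{1/D+o(1)}$ for every $D$. Together with Markov's inequality, this yields
\begin{equation}\label{Mbar}
\|\bar M\|_{L_p}=n^{o(1)}\ \text{ for every }p=O(\tau),\qquad \bar M\prec1 .
\end{equation}

\paragraph{Norms and operators.}
For a direction $v=(\dot\beta,\{\dot A_i,\dot W_i\},\{\dot f_t\})$, let $v_\beta=\dot\beta$ and $v_{it}=(\dot\beta,\dot A_i,\dot W_i,\dot f_t)$. Define
\[
\langle u,v\rangle=\frac1{NT}\sum_{i,t}u_{it}'v_{it},\qquad \|v\|_2^2=\langle v,v\rangle,\qquad \|v\|_\infty=\max_{i,t}\|v_{it}\| .
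\]
For an array $(X_{it})$, define $\Pi X$ by $\langle\Pi X,v\rangle=(NT)^{-1}\sum X_{it}'v_{it}$ for all $v$. Thus $\Pi$ averages the slope part over all cells, the $a_i$ part over row $i$, and the $f_t$ part over column $t$. It is bounded in both norms. Gradients refer to $\langle\cdot,\cdot\rangle$, so $\nabla Q=\Pi(\omega_{it}\nabla\phi_{it})$.

Let $Z_v=T^{-1}\sum_t\dot f_tf_{0t}'$. Let $Gv$ have $f_t$ part $Z_vf_{0t}$ and all other parts zero, so that $\langle v,Gv\rangle=\|Z_v\|^2$. Define
\[
S(v)=\nabla Q(\theta_0+v)-Gv,\qquad H=G-\E\nabla^2Q(\theta_0),\qquad \En=\nabla^2Q(\theta_0)-\E\nabla^2Q(\theta_0).
\]
The operator $H$ is self-adjoint, free of $s$, and the same under $\Pb$ and $\Pb^\dagger$. Let $\iota_j$ be the unit vector of the $j$th slope coordinate.

Call the coordinates of $W_i$ \emph{scale} coordinates and all others \emph{location} coordinates. Assumption 2(iii) implies $\E[l_{it}^{(1)}(x_{it}',1)]=0$. Since also $\E e_{it}=0$, we have the following fact.
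\begin{itemize}
\item[(Z)] A partial derivative of $\phi_{it}$ at $\theta_0$ with exactly one differentiation in a location coordinate, and any number in scale coordinates, has mean zero.
\end{itemize}
The scale scores have mean zero after averaging over $t$, by the definition of $W_{0i}$. Hence $\E S(0)=0$.

\begin{lemma}
Let $h_{it}(\beta,a,f)$ be a function of $(\omega_{it},y_{it},x_{it})$ whose absolute value and Lipschitz constant in $(\beta,a,f)$ are at most $Cs^2M_{it}^C$. Let $\tilde h_{it}=h_{it}-\E h_{it}$. Then, uniformly over $i$, $t$ and the parameter space, each of
\[
\frac1T\sum_t\tilde h_{it}(\beta_0,a,f_{0t}),\qquad \frac1N\sum_i\tilde h_{it}(\beta_0,a_{0i},f),\qquad \frac1{NT}\sum_{i,t}\tilde h_{it}(\beta,a_i,f_t)
\]
is $\prec n^{-1/2}$. The first bound also holds for products of two such functions that belong to different individuals in the same period.
\end{lemma}
\begin{proof}
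Multiply $h_{it}$ by $1\{M_{it}\le n^\epsilon\}$. By \eqref{Mbar}, this changes nothing w.o.p. and changes the means by $O((NT)^{-D})$. The centered functions now have absolute value and Lipschitz constant at most $n^{C\epsilon}$.

Theorem 1 of Merlev\`ede, Peligrad and Rio (2009) implies the following. If $X_1,\dots,X_m$, $m\ge4$, are centered, bounded by one and geometrically $\alpha$-mixing, then $\log\E\exp(z\sum X_j)\le Cmz^2$ for $0<z\le1/(C\log^2m)$. Split the periods into $B$ classes by their position in a stretch. Within a class the weights are independent, so this bound applies to each individual.

By independence across $i$ and Chernoff's bound, an average over $m=T$ or $m=NT$ cells exceeds $n^{C\epsilon}u$ in absolute value with probability at most
\[
2B\exp\{-mu^2/(CB\log^2(NT))\},\qquad 0<u\le1 .
\]
For a column, Hoeffding's inequality gives the same bound with $m=N$. Take $u=n^{\epsilon-1/2}$ and a grid of mesh $1/n$. The logarithm of the number of grid points is $O(\log n)$ for the first two averages and $O((N+T)\log n)$ for the third. Since $NT/n=\max\{N,T\}$, a union bound completes the proof. For a pair of individuals the mixing coefficients at most double.
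\end{proof}

\begin{lemma}
(i) $\langle v,Hv\rangle\ge\|v\|_2^2/C$. The operators $H$ and $H^{-1}$ are bounded in both norms and do not mix location and scale coordinates.\\
(ii) $\I_{NT}$ and its inverse are bounded. Problem \eqref{info} has a minimizer $v$ with $\|v\|_\infty\le C\|\dot\beta\|$. The $j$th entry of $\psi_{it}$ is $\nabla\phi_{it}(\theta_0)'(H^{-1}\iota_j)_{it}$, and $\E\psi_{it}=0$.
\end{lemma}
\begin{proof}
(i) The second derivative of $\phi_{it}$ contains terms linear in $l_{it}^{(1)}$ or $e_{it}$, which have mean zero. Therefore
\begin{align}
-v_{it}'\E\nabla^2\phi_{it}\,v_{it}&=\E[-l_{it}^{(2)}(\dot\beta'x_{it}+\dot c_{it})^2]+\dot\mu_{it}'W_{0i}\dot\mu_{it}+\tfrac12\tr[(W_{0i}^{-1}\dot W_i)^2]\notag\\
&\ge C^{-1}\big(\|\dot\beta\|^2+\|\dot A_if_{0t}+A_{0i}\dot f_t\|^2+\|\dot W_i\|^2\big),\label{cell}
\end{align}
by Assumption 2. The first line shows that the two kinds of coordinates do not mix. Put $u_t=\dot f_t-Z_vf_{0t}$, so that $\sum_tu_tf_{0t}'=0$. By Assumption 1,
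\[
\frac1{NT}\sum_{i,t}\|\dot A_if_{0t}+A_{0i}\dot f_t\|^2\ge\frac1N\sum_i\|\dot A_i+A_{0i}Z_v\|^2+\frac\eta T\sum_t\|u_t\|^2 .
\]
Adding $\langle v,Gv\rangle=\|Z_v\|^2$ gives the lower bound on $H$. Its boundedness follows from \eqref{env}.

Let $H_D$ consist of the diagonal blocks of $-\E\nabla^2Q(\theta_0)$ that belong to $\beta$, to each $a_i$ and to each $f_t$. By \eqref{cell} and Assumption 1, each block has a bounded inverse. Every entry of $(H-H_D)v$ is a bounded combination of $\dot\beta$ and of averages over $i$ or $t$. Hence $\|(H-H_D)v\|_\infty\le C\|v\|_2$, and
\[
\|v\|_\infty\le C\|Hv\|_\infty+C\|v\|_2\le C\|Hv\|_\infty .
\]

(ii) Minimize $\langle v,Hv\rangle$ for given $\dot\beta$. The minimizer has $\dot W_i=0$. It also has $Z_v=0$, since replacing $(\dot A_i,\dot f_t)$ by $(\dot A_i+A_{0i}Z_v,u_t)$ removes $\|Z_v\|^2$ and changes no other term. So it solves \eqref{info}, and (i) bounds $\I_{NT}$ and its inverse. The first-order conditions say that $Hv$ has only a slope part, which then equals $\I_{NT}\dot\beta$. Thus $\|v\|_\infty\le C\|\dot\beta\|$, and $H^{-1}\iota_j$ is the minimizer when $\dot\beta$ is the $j$th column of $\I_{NT}^{-1}$. Finally, $\nabla\phi_{it}'v_{it}=l_{it}^{(1)}(\dot\beta'x_{it}+\dot c_{it})+e_{it}'W_{0i}\dot\mu_{it}$, which has mean zero.
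\end{proof}

Write
\[
U_\omega=(H^{-1}S(0))_\beta=\frac1{NT}\sum_{i,t}\omega_{it}\psi_{it},\qquad \mathcal V=\{v:\|v\|_\infty\le n^{-1/20}\}.
\]

\begin{lemma}[Consistency]
W.o.p. there is $\hat v\in\mathcal V$ with $S(\hat v)=0$ and $\hat v_\beta=\hat\beta_\omega-\beta_0$.
\end{lemma}
\begin{proof}
\textbf{Step 1: average errors.} Let $\delta_{it}=\Gamma_if_t-\Gamma_{0i}f_{0t}$. Moving from $\theta_0$ to $\theta$ lowers the expected Gaussian part of $\phi_{it}$ by
\[
\tfrac12\delta_{it}'W_i\delta_{it}+\tfrac12\tr[(W_i-W_{0i})\Sigma_{it}]-\tfrac12\log\det(W_iW_{0i}^{-1}).
\]
The last two terms average over $t$ to $\frac12\{\tr(W_iW_{0i}^{-1})-k-\log\det(W_iW_{0i}^{-1})\}\ge\|W_i-W_{0i}\|^2/C$. With Assumption 2(iii), for each $i$,
\begin{equation}\label{drop}
\frac CT\sum_t\E[\phi_{it}(\theta_0)-\phi_{it}(\theta)]\ge\|\beta-\beta_0\|^2+\frac1T\sum_t\|A_if_t-A_{0i}f_{0t}\|^2+\|W_i-W_{0i}\|^2 .
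\end{equation}
Let $\hat\theta$ maximize \eqref{crit}, and put $\hat\Sigma_f=T^{-1}\sum\hat f_t\hat f_t'$. Comparing $\hat\theta$ with $\theta_0$ and using Lemma 1,
\[
\|\hat\beta_\omega-\beta_0\|^2+\frac1{NT}\sum_{i,t}\|\hat A_i\hat f_t-A_{0i}f_{0t}\|^2+\|\hat\Sigma_f-I_r\|^2\prec n^{-1/2}.
\]
The matrix $O_1=(\sum A_{0i}'A_{0i})^{-1}\sum A_{0i}'\hat A_i$ is bounded, and Cauchy--Schwarz gives $T^{-1}\sum\|O_1\hat f_t-f_{0t}\|^2\prec n^{-1/2}$. Hence $\|O_1O_1'-I_r\|\prec n^{-1/4}$, and the orthogonal polar factor $O$ of $O_1$ satisfies $\|O-O_1\|\prec n^{-1/4}$. Replace $(\hat A_i,\hat f_t)$ by $(\hat A_iO',O\hat f_t)$. This is again a maximizer, and now $T^{-1}\sum\|\hat f_t-f_{0t}\|\prec n^{-1/4}$.

\textbf{Step 2: uniform errors.} Each $\hat a_i$ maximizes $T^{-1}\sum_t\omega_{it}\phi_{it}(\hat\beta_\omega,a,\hat f_t)$. By Step 1, \eqref{env} and Lemma 1, this function differs from $T^{-1}\sum_t\E\phi_{it}(\beta_0,a,f_{0t})$ by $\prec n^{-1/4}$. So \eqref{drop} gives $\max_i\|\hat a_i-a_{0i}\|\prec n^{-1/8}$.

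It follows that $N^{-1}\sum_i\omega_{it}\phi_{it}(\hat\beta_\omega,\hat a_i,f)$ differs from $N^{-1}\sum_i\E\phi_{it}(\beta_0,a_{0i},f)$ by $\prec n^{-1/8}$. By Assumptions 1(ii) and 2, the latter falls by at least $\|f-f_{0t}\|^2/C$ as $f$ moves away from $f_{0t}$. Replacing one $\hat f_t$ by $f_{0t}$ changes $T$ times the penalty by at most $C(\|\hat\Sigma_f-I_r\|+1/T)\prec n^{-1/4}$. Hence $\max_t\|\hat f_t-f_{0t}\|\prec n^{-1/16}$.

\textbf{Step 3: first-order conditions.} The maps $(A_i,f_t)\mapsto(A_iP^{-1},Pf_t)$ leave $Q$ unchanged. W.o.p. the choice $P=\hat\Sigma_f^{-1/2}$ keeps $\hat\theta$ in $\Theta$, so the penalty must vanish at $\hat\theta$. Since $\hat\theta$ is interior, $\nabla Q(\hat\theta)=0$. Now apply the map with $P=(T^{-1}\sum\hat f_tf_{0t}')^{-1}$, for which $\|P-I_r\|\prec n^{-1/4}$. The result is a stationary point $\theta_0+\hat v$ of $Q$ with $Z_{\hat v}=0$ and $\|\hat v\|_\infty\prec n^{-1/16}$.
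\end{proof}

For $v,w\in\mathcal V$, let $H_{v,w}=G-\int_0^1\nabla^2Q(\theta_0+v+z(w-v))\,dz$. This operator is self-adjoint, and $S(v)-S(w)=H_{v,w}(w-v)$.

\begin{lemma}
(i) $\|S(0)\|_\infty\prec n^{-1/2}$ and $\|\En H^{-1}\iota_j\|_\infty\prec n^{-1/2}$.\\
(ii) $\|\En u\|_2\prec n^{-1/4}\|u\|_2$ and $\|\En u\|_\infty\prec n^{-1/2}\|u\|_\infty+\|u\|_2$.\\
(iii) For $v,w\in\mathcal V$, $\|H_{v,w}^{-1}u\|_\infty\prec\|u\|_\infty$. Consequently $\|\hat v-v\|_\infty\prec\|S(v)\|_\infty$ and $\|\hat v\|_\infty\prec n^{-1/2}$.
\end{lemma}
\begin{proof}
Part (i) is Lemma 1, since $H^{-1}\iota_j$ is nonrandom and bounded.

(ii) We have $\En u=\Pi(E_{it}u_{it})$, where $E_{it}=\omega_{it}\nabla^2\phi_{it}-\E\nabla^2\phi_{it}$. Apart from the entries that pair $a_i$ with $f_t$, this involves only row, column and overall averages of $E_{it}$, which are $\prec n^{-1/2}$. Let $X=(X_{it})$ be the $N\times T$ matrix formed by one entry that pairs $a_i$ with $f_t$. Since $X_{it}\prec1$, its contribution to $\|\En u\|_\infty$ is $\prec\|u\|_2$. Its spectral norm satisfies
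\[
\frac{\|X\|_{op}^2}{NT}\le\max_i\frac1N\sum_{i'}\Big|\frac1T\sum_tX_{it}X_{i't}\Big|\prec N^{-1}+n^{-1/2},
\]
by Lemma 1 and because $\E X_{it}X_{i't}=0$ for $i\ne i'$. This gives the first bound.

(iii) By \eqref{env},
\begin{equation}\label{pert}
H-H_{v,w}=\En+\mathcal R,\qquad\text{where $\mathcal R$ has norm $\prec\|v\|_\infty+\|w\|_\infty$ in both norms.}
\end{equation}
By (ii) and Lemma 2, w.o.p. $H_{v,w}$ is invertible and $z=H_{v,w}^{-1}u$ satisfies $\|z\|_2\le C\|u\|_\infty$. The identity $z=H^{-1}u+H^{-1}(\En+\mathcal R)z$ then gives $\|z\|_\infty\le C\|u\|_\infty+\frac12\|z\|_\infty+n^\epsilon\|z\|_2$ w.o.p. The last two claims follow from $S(v)=H_{v,\hat v}(\hat v-v)$.
\end{proof}

We next approximate $\hat v$ by a polynomial in the data. It is a fixed point of $\Psi(v)=v+H^{-1}S(v)$, whose Taylor coefficients at zero are the multilinear maps
\begin{equation}\label{Psi}
\Psi_d[u^1,\dots,u^d]=H^{-1}\Pi\Big(\frac{\omega_{it}}{d!}\nabla^{d+1}\phi_{it}(\theta_0)[u^1_{it},\dots,u^d_{it}]\Big)+1\{d=1\}(I-H^{-1}G)u^1 .
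\end{equation}
In particular, $\Psi_0=H^{-1}S(0)$ and $\Psi_1=H^{-1}\En$. For an ordered rooted tree $\tree$ whose root carries the subtrees $\tree_1,\dots,\tree_d$, define recursively $v_\tree=\Psi_d[v_{\tree_1},\dots,v_{\tree_d}]$. Let $\tilde v$ be the sum of $v_\tree$ over all trees with at most $q$ vertices. There are at most $4^m$ trees with $m$ vertices. Let $\bar\omega$ be the maximum of one and of all row and column averages of $\omega_{it}$.

\begin{lemma}
For every $s\ge1$, $\|\tilde v\|_\infty\le(C\bar\omega\bar M^3)^q$. For $s\le J^2$, $\|\hat v-\tilde v\|_\infty\le n^{-2J}$ w.o.p.
\end{lemma}
\begin{proof}
By \eqref{env} and Lemma 2, $\Psi_d$ has norm at most $C\bar\omega(d+1)\bar M^{d+2}$ with respect to $\|\cdot\|_\infty$. In a tree with $m$ vertices the numbers of children $d$ add up to $m-1$, so $\prod(d+1)\le2^m$ and $\sum(d+2)\le3m$. This proves the first claim.

For the second claim, use the norm $\|u\|_*=\|u\|_\infty+n^{1/4}\|u\|_2$. By Lemma 4, $\Psi_0$ and $\Psi_1$ have norm $\prec n^{-1/4}$ with respect to it. For $2\le d\le q$, $\Psi_d$ has norm at most $Cs(d+1)\bar M^{d+2}$. In any tree, the leaves outnumber the vertices with two or more children. So at least half of the vertices carry $\Psi_0$ or $\Psi_1$. Hence, w.o.p., all trees with at most $q$ children per vertex satisfy
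\[
\|v_\tree\|_*\le(Cs\bar M^3n^\epsilon)^mn^{-m/8}\le n^{-m/9},
\]
where $m$ is the number of vertices and $\epsilon$ is small. In particular, $\|\tilde v\|_\infty\le Cn^{-1/9}$ and $\tilde v\in\mathcal V$.

The difference $\sum_{d\le q}\Psi_d[\tilde v,\dots,\tilde v]-\tilde v$ is a sum of $v_\tree$ over distinct trees of this kind with more than $q$ vertices. Adding the Taylor remainder gives, w.o.p.,
\[
\|\Psi(\tilde v)-\tilde v\|_\infty\le\sum_{m>q}(4n^{-1/9})^m+Cs(q+2)\bar M^{q+3}(Cn^{-1/9})^{q+1}\le n^{-(q+1)/10}.
\]
Since $S(\tilde v)=H(\Psi(\tilde v)-\tilde v)$, Lemma 4(iii) gives $\|\hat v-\tilde v\|_\infty\le n^{-q/10}$ w.o.p.
\end{proof}

\begin{lemma}
(i) For $s\ge1$, the function $b(s)=\E^\dagger\tilde v_\beta$ equals $\sum_{d=1}^qb_ds^d$, where $\|b_d\|\le(NT)^{o(1)}n^{-d}$ uniformly in $d$.\\
(ii) For $s\le J^2$, the first two moments of $\tilde v_\beta-U_\omega$ under $\Pb$ and $\Pb^\dagger$ differ by $O((NT)^{-D})$ for every $D$.
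\end{lemma}
\begin{proof}
Expand \eqref{Psi} in coordinates. If $\tree$ has $m$ vertices, each coordinate of $v_\tree$ is a linear combination of monomials. Each monomial is a product of at most $m$ variables $\omega_{it}\xi_{it}$, where $\xi_{it}$ is a partial derivative of $\phi_{it}$ at $\theta_0$ of some order $d+1$, divided by $d!$. The coefficients are nonrandom and free of $s$. Their absolute values add up to at most $C^m$, because $H^{-1}$, $G$ and $\Pi$ have bounded absolute row sums and a vertex with $d$ children involves $C^d$ choices of coordinates.

\textbf{Step 1: no constant term.} Under $\Pb^\dagger$ the mean of a monomial factors over blocks. A block that supplies $j\ge1$ variables contributes $\E\omega_{it}^j=s^{j-1}$ times a number free of $s$. So $b$ is a polynomial of degree less than $q$. Its constant term comes only from monomials whose variables lie in distinct blocks, and the mean of such a monomial is the product of the $\E\xi_{it}$.

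We claim that every monomial in a location coordinate of $v_\tree$ contains a derivative of type (Z). The operators $H^{-1}$, $G$ and $\Pi$ do not mix the two kinds of coordinates. So, in the first term of \eqref{Psi}, the derivative at the root has a location coordinate as its output index. If all its input indices are scale coordinates, or there are none, it is of type (Z). Otherwise it multiplies a location coordinate of a subtree, and the claim follows by induction. Induction also covers the second term of \eqref{Psi}. Hence the constant term of $b$ is zero.

\textbf{Step 2: size of the coefficients.} Let $1\le s\le n$. A row or column average of the weights equals $X/\mu$, where $X$ is binomial with mean $\mu\ge1/B$. The inequality $\E X^p\le\mu\E(X+1)^{p-1}$ gives $\|X\|_{L_p}\le\mu+p$ by induction. So each average has $L_p$ norm at most $1+pB$. As in \eqref{Mbar}, $\|\bar\omega\|_{L_p}=n^{o(1)}$ for $p=O(\tau)$.

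The first part of Lemma 5 now gives $\sup_{1\le s\le n}\|b(s)\|\le(NT)^{o(1)}$. A polynomial of degree at most $q$ that is bounded by one on $[1/2,1]$ has coefficients at most $(8e)^q$, by Lagrange interpolation at equally spaced points. Applying this to $z\mapsto b(nz)$ proves (i).

\textbf{Step 3: change of law.} The moments in (ii) are linear combinations of means of monomials with at most $2q$ variables. The absolute coefficients add up to at most $C^q$. Write such a monomial as $X_1\cdots X_m$, $m\le2q$, grouping its variables by stretches in chronological order. Its mean under $\Pb^\dagger$ is $\prod\E X_j$.

At most $2q$ individuals are involved and the stretches are $g$ periods apart. So the mixing coefficient between $X_j$ and $X_{j+1}\cdots X_m$ is at most $2q\alpha(g)$. Also $|X_j|\le c_j\bar M^{p_j}$, with $\prod c_j\le(2s)^{2q}$ and $\sum p_j\le6q$. Splitting off $X_1,X_2,\dots$ in turn by Davydov's inequality gives
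\[
\Big|\E\prod_jX_j-\prod_j\E X_j\Big|\le16q\,(2q\alpha(g))^{1/2}(2s)^{2q}\|\bar M\|_{L_{24q}}^{6q}\le(NT)^{o(1)}\rho^{g/2}.
\]
This is $O((NT)^{-D})$ because $g/\log(NT)\to\infty$. If the data are independent over $t$, then $\Pb=\Pb^\dagger$.
\end{proof}

\begin{lemma}
Let $Y=\hat\beta_\omega-\beta_0-U_\omega$. Uniformly in $1\le s\le J^2$,
\[
\|\E Y-b(s)\|\le2n^{-2J}\quad\text{for large }n,\qquad NT\cdot\E\|Y-b(s)\|^2\le n^{-1+o(1)} .
\]
\end{lemma}
\begin{proof}
Let $\tilde Y=\tilde v_\beta-U_\omega$. The fourth moments of $Y$ and $\tilde Y$ are at most $(NT)^{o(1)}$, by the compactness of $\mathcal B$, \eqref{Mbar} and Lemma 5. So Lemma 5 gives $\|Y-\tilde Y\|_{L_2}\le n^{-2J}+O((NT)^{-D})$ under both laws. Since $U_\omega$ has mean zero, Lemma 6 gives the first claim. Since $n^{-2J}\le(NT)^{-1}$, Lemma 6(ii) reduces the second claim to the same bound for the variance of $Y$ under $\Pb^\dagger$.

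Under $\Pb^\dagger$, replace the data and the weight of one block by an independent copy, and mark the resulting quantities by $\circ$. W.o.p. $S(\hat v)=S^\circ(\hat v^\circ)=0$. With $\hat H=H_{\hat v,\hat v^\circ}$, this gives $\hat H(\hat v^\circ-\hat v)=(S^\circ-S)(\hat v^\circ)$. Hence
\[
Y_j^\circ-Y_j=\big\langle\hat H^{-1}\iota_j,(S^\circ-S)(\hat v^\circ)\big\rangle-\big\langle H^{-1}\iota_j,(S^\circ-S)(0)\big\rangle .
\]
Each inner product is $(NT)^{-1}$ times a sum over the $B$ cells of the block. By \eqref{pert} and Lemma 4,
\[
\|\hat H^{-1}\iota_j-H^{-1}\iota_j\|_\infty=\|\hat H^{-1}(\En+\mathcal R)H^{-1}\iota_j\|_\infty\prec n^{-1/2}.
\]
The cell gradients are $\prec1$, and they change by $\prec n^{-1/2}$ between $0$ and $\hat v^\circ$. Therefore $|Y_j^\circ-Y_j|\prec n^{-1/2}/(NT)$. The fourth moment bound turns this into $\E^\dagger(Y_j^\circ-Y_j)^2\le n^{-1+o(1)}(NT)^{-2}$, uniformly over blocks. By the Efron--Stein inequality, the variance of $Y_j$ is at most half the sum of these terms over the blocks, of which there are at most $NT$.
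\end{proof}

\noindent\textbf{Proof of Theorem 1.}

\textbf{Step 1: bias.} By \eqref{gam} and Lemma 6(i),
\[
\Big\|\sum_j\gamma_jb(j^2)\Big\|\le2J\sum_{d=J}^q(NT)^{o(1)}(J^2/n)^d\le n^{-J(1-o(1))}.
\]
With Lemma 7 this proves the bias bound. The right side is $o((NT)^{-1/2})$ by Assumption 4(i).

\textbf{Step 2: linear representation.} Let $U=(NT)^{-1}\sum\psi_{it}$, and let $U_{j\nu}$ be $U_\omega$ in replication $(j,\nu)$. By Lemma 7 and \eqref{gam},
\[
\bTJ-\beta_0=U+\sum_j\gamma_jb(j^2)+\frac1R\sum_{j,\nu}\gamma_j(U_{j\nu}-U)+\varrho,\qquad \sqrt{NT}\,\|\varrho\|_{L_2}\le2Jn^{-1/2+o(1)}\to0 .
\]
The $\psi_{it}$ are centered and geometrically mixing, with bounded moments of every order. The moment inequality for mixing sequences (Rio, 2017, Theorem 2.2) therefore gives
\begin{equation}\label{four}
\E\Big\|\sum\nolimits_t\psi_{it}\Big\|^4\le Cm^2\quad\text{for a sum over any $m$ consecutive periods.}
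\end{equation}
Let $\psi_{\mathcal S}$ be the sum of $\psi_{it}$ over a block $\mathcal S$, and let $\tilde V=(NT)^{-1}\sum_{\mathcal S}\psi_{\mathcal S}\psi_{\mathcal S}'$. By \eqref{four}, $\E\tr\tilde V\le C$. Given the data, the $\sqrt{NT}(U_{j\nu}-U)$ are independent and centered, with covariance $(j^2-1)\tilde V$. So the third term has second moment $O(J^3/(RNT))=o(1/(NT))$. This proves \eqref{bahadur} for the kept periods.

\textbf{Step 3: restoring the skipped periods.} Fix $\dot\beta$, and compare \eqref{info} for the kept and for the full sample. The two versions of $W_{0i}$ differ by $o(1)$ uniformly in $i$. So the two objectives differ by $o(1)$ on bounded directions. Both minimizers are bounded by Lemma 2, and we extend the first by $\dot f_t=0$ on the skipped periods.

It follows that the two versions of $\I_{NT}$ differ by $o(1)$, and that the extended direction minimizes the full objective up to $o(1)$. That objective is strongly convex in the arrays $(\dot c_{it},\dot\mu_{it})$. Hence the two versions of $(\zeta_{it},\Xi_{it})$ differ by $o(1)$ in mean square.

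The two versions of $\sqrt{NT}\,U$ thus differ by $(NT)^{-1/2}$ times a sum of linear forms in $(l_{it}^{(1)}x_{it},l_{it}^{(1)},e_{it})$, whose nonrandom coefficients have mean square $o(1)$. By Davydov's inequality, this difference has variance $o(1)$. This proves \eqref{bahadur}, and shows that the two versions of $V_{NT}$ differ by $o(1)$.

Finally, the vectors $T^{-1/2}\sum_t\psi_{it}$ are independent across $i$ and have bounded fourth moments by \eqref{four}. So $V_{NT}$ is bounded, and Lyapunov's theorem gives the normal limit. \qed

\subsection{Proofs of Other Theorems}
\noindent\textbf{Proof of Theorem 2.}
Let $\sigma_{it}=\I_{NT}\psi_{it}$. The Bartlett identities and $W_{0i}=\Sigma_{it}^{-1}$ show that the average of $\E(\dot\beta'\sigma_{it})^2$ is the minimum in \eqref{info}. Hence $(NT)^{-1}\sum\E\sigma_{it}\sigma_{it}'=\I_{NT}$ and $V_{NT}=\I_{NT}^{-1}$.

(i) Take the bounded minimizer of \eqref{info} for $\dot\beta=h$, divide it by $\sqrt{NT}$, and add it to the true slope, loadings and factors. The index changes by $h'(x_{it}+\zeta_{it})/\sqrt{NT}+O(1/(NT))$. The common component of $x_{it}$ changes by $\delta_{it}=\Xi_{it}h/\sqrt{NT}+O(1/(NT))$. Both remainders are nonrandom and uniform in $i,t$.

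Let $\tilde e_{it}$ be $e_{it}1\{\|e_{it}\|\le(NT)^{1/4}\}$ minus its mean, and let $\tilde\Sigma_{it}=\E e_{it}\tilde e_{it}'=\Sigma_{it}+o(1)$. Under $\Pb_h$, let the observations be independent. Let $y_{it}$ given $x_{it}$ follow $L$ with the new index, and let $x_{it}$ have density
\[
1+u_{it},\qquad u_{it}=\tilde e_{it}'\tilde\Sigma_{it}^{-1}\delta_{it},
\]
relative to its true law. Since $\E u_{it}=0$ and $|u_{it}|\le C(NT)^{-1/4}$, this is a density for large $n$. It shifts the mean of $x_{it}$ by exactly $\delta_{it}$. So $\Pb_h$ satisfies \eqref{model}.

Expand $\log(1+u_{it})$ and $l_{it}$ to second order. The third-order remainders add up to $o_P(1)$. In the linear terms, replacing $\tilde\Sigma_{it}^{-1}\tilde e_{it}$ by $W_{0i}e_{it}$ and dropping the $O(1/(NT))$ parts changes the sum by a centered variable with variance $o(1)$. The quadratic terms obey the law of large numbers. Therefore
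\[
\log\frac{d\Pb_h}{d\Pb_0}=\frac1{\sqrt{NT}}\sum_{i,t}h'\sigma_{it}-\frac12h'\I h+o_P(1),\qquad \frac1{\sqrt{NT}}\sum_{i,t}\sigma_{it}\overset d\to\mathcal N(0,\I).
\]
The family is thus locally asymptotically normal with information $\I$. The two assertions in (i) are the local asymptotic minimax theorem and the convolution theorem for such a family (van der Vaart and Wellner, 1996, Theorems 3.11.5 and 3.11.2).

(ii) By \eqref{bahadur}, $\sqrt{NT}(\bTJ-\beta_0)$ and the log likelihood ratio are jointly asymptotically normal under $\Pb_0$, with covariance $\I^{-1}\I h=h$. Le Cam's third lemma gives the claim.

(iii) Let $(\dot\lambda_i,\dot\Gamma_i,\dot f_t)$ be the bounded minimizer for $\dot\beta=h$. By the Bartlett identities,
\[
\E[w_{it}\sigma_{it}']h=-\E\big[l_{it}^{(2)}\check x_{it}(x_{it}'h+f_{0t}'\dot\lambda_i+\lambda_{0i}'\dot f_t)\big]+C_t\Upsilon(\dot\Gamma_if_{0t}+\Gamma_{0i}\dot f_t).
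\]
Since $\sum_t\E[l_{it}^{(2)}\check x_{it}]f_{0t}'=0$ for every $i$, the terms in $\dot\lambda_i$ and $\dot\Gamma_i$ vanish when summed over $t$. For the same reason, $x_{it}$ may be replaced by $\check x_{it}$. The average over $(i,t)$ is therefore
\[
-\Delta h+\frac1T\sum_tC_t(\Upsilon\bar\Gamma-I_r)\dot f_t+o(1)=-\Delta h+o(1).
\]
The matrix $\Delta$ is invertible by Assumption 2(iii). So the average of $\E[\Delta^{-1}w_{it}\psi_{it}']$ tends to $-\I^{-1}$. The average of $\Var(\Delta^{-1}w_{it}+\psi_{it})$ then tends to $\Delta^{-1}\Omega\Delta^{-1}-2\I^{-1}+\I^{-1}$. \qed

\medskip
\noindent\textbf{Proof of Theorem 3.}
By Step 3 in the proof of Theorem 1, we may work with the kept periods. By Lemma 7, $\hat\beta_{2\nu}$ equals $\beta_0+b(4)+U_{2\nu}$ up to an error with second moment $o(1/(NT))$. Given the data, the vectors $\sqrt{NT}(U_{2\nu}-U)$ are i.i.d. and centered, with covariance $3\tilde V$ and fourth moment at most $C(\tr\tilde V)^2=O_P(1)$. Since $R\to\infty$, we get $\hat V=\tilde V+o_P(1)$.

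Next, $\tilde V$ is an average over $i$ of independent matrices, whose second moments are bounded by \eqref{four}. So $\tilde V=\E\tilde V+o_P(1)$. Finally, $V_{NT}-\E\tilde V$ contains only covariances at lags larger than $g$. It is $O(\rho^{g/2})$ by Davydov's inequality, and it is zero if the data are independent over $t$. \qed

\end{document}
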